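# A Cone Constrained Convex Program: The Optimal Exponent of Polyhedral Outer Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study convex programs over the cone of positive semi-definite space tensors of a fixed even order $m$. For a relaxation of this cone by $N$ linear inequalities, Qi, Xu, Yuan and Zhang gave an error bound of order $N^{-1/2}$, and other work yields order $N^{-1}$. We allow auxiliary variables and prove that for every $\eta>0$ there are polyhedral outer approximations with $N$ inequalities and error $O(N^{-4+\eta})$. As in the original bound, the program is assumed to have a positive definite feasible point and an optimal solution in a given compact region. We also prove that the exponent 4 cannot be increased for approximating cones chosen independently of the objective. The constant in the approximation depends on $m$ and $\eta$ and is not estimated.

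**Keywords** Convex program · Space tensor · Nonnegative ternary form · Extended formulation · Error bound

## 1 Introduction

Fix an even integer $m\ge2$ and put $n=\frac12(m+1)(m+2)$. A symmetric space tensor of order $m$ is identified with the coefficient vector $x=(x_{ij})\in\Re^n$ of the ternary form

$$x(y)=\sum_{i=0}^m\sum_{j=0}^{m-i}x_{ij}\,y_1^iy_2^jy_3^{m-i-j}.$$

The positive semi-definite tensors form the closed convex cone

$$\mathcal S=\{x\in\Re^n: x(y)\ge0\ \ \forall y\in\Re^3\}.$$

Motivated by higher order diffusion tensor imaging [14], Qi, Xu, Yuan and Zhang [13] studied the program

$$\min\{f(x): g(x)\le0,\ x\in\mathcal S\},\tag{1}$$

where $f$ and the components of $g$ are convex functions on $\Re^n$. For $m\ge6$ the cone $\mathcal S$ has no semidefinite representation [15], so it is natural to approximate it.

In [13], the condition $x(y)\ge0$ is imposed only on a finite subset $F$ of a surface around the origin. The main result, [13, Theorem 1], bounds the constraint violation and the error in the optimal value by a multiple of the mesh size of $F$. With $N$ constraints this gives $O(N^{-1/2})$. Bounds of second order in the mesh size were obtained for semi-infinite programs by Still [16]. The harmonic hierarchies of Cristancho and Velasco [6], which use the kernels of Fang and Fawzi [8], reach error $O(s^{-2})$ with $O(s^2)$ inequalities for ternary forms. Both correspond to $O(N^{-1})$, the best rate for polyhedral approximation of $\mathcal S$ that we know of in the literature.

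Auxiliary variables can change such rates. Ben-Tal and Nemirovski [3] used them to approximate the second-order cone with exponentially small error. The lower bounds in [4, 7, 9] for semidefinite cones and cones of forms concern a fixed accuracy and a growing number of variables, so they do not determine the rate for $\mathcal S$.

In this paper, we determine the exponent of this rate for every fixed even $m$. Theorem 1 shows that, with auxiliary variables and under the assumptions of [13], $N$ inequalities give error $O(N^{-4+\eta})$ for every $\eta>0$. Theorem 2 shows that every such outer approximation has error at least $cN^{-4}$ on some instance of (1). Thus a cone that guarantees accuracy $\epsilon$ for all instances, suitably normalized, takes $\epsilon^{-1/4+o(1)}$ inequalities. The bounds above give $\epsilon^{-2}$ and $\epsilon^{-1}$.

The construction is recursive. A nonnegative polynomial is hard to represent only near its zeros. We cover a curve of zeros by parallelograms of length $\rho$ and height about $\rho^2$. On each of them the polynomial is $O(\rho^4)$, so rescaling gives the original problem with accuracy $\epsilon/\rho^4$. There are about $\rho^{-4}$ possible parallelograms. We divide them into about $\rho^{-1}$ classes in such a way that one copy of the coarser approximation serves a whole class.

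Section 2 proves the upper bound and Section 3 the lower bounds. Throughout, $\|\cdot\|$ is the Euclidean norm.

## 2 Structure and Lifted Polyhedral Outer Approximations

### 2.1 Two Assumptions

We use the assumptions of [13] in the following form.

**Assumption A** There is a point $\hat x$ with $g(\hat x)\le0$ and $\hat x(y)>0$ for all $y\neq0$.

**Assumption B** A given compact region $R$ contains an optimal solution $x^*$ of (1).

We write $r=\max\{\|x\|:x\in R\}$.

### 2.2 Defining Functions and Generating Sets

Following [13], a *defining surface* $\Omega$ is either the boundary of a compact convex subset of $\Re^3$ with the origin in its interior, or the union $D$ of the three faces $y_k=1$ of the cube $[-1,1]^3$. Its *defining function*

$$\phi(x)=\min\{x(y):y\in\Omega\}$$

is concave and positively homogeneous, and $\mathcal S=\{x:\phi(x)\ge0\}$.

A *lifted polyhedral outer approximation of size $N$* is a cone

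$$\mathcal K=\{x\in\Re^n: Ax+Bz=0\text{ for some }z\in\Re^N_+\}\tag{2}$$

that contains $\mathcal S$. At most $n+N$ equations are needed in (2). Every projection of a cone given by at most $N$ homogeneous linear inequalities and any number of homogeneous equations has this form: take $z$ to be the slack vector and eliminate the other auxiliary variables. The *violation* of $\mathcal K$ is

$$e(\mathcal K)=\max\{-\phi(x):x\in\mathcal K,\ \|x\|\le1\}.$$

Each point of one defining surface is a bounded multiple of a point of any other. Hence changing $\Omega$ changes $e(\mathcal K)$ by at most a constant factor, and in the proofs we may choose $\Omega$ as we like.

Let $T=[-1,1]^2$. Let $\mathcal P$ be the space of polynomials of degree at most $m$ in $t\in\Re^2$, with norm $|p|_T=\max_T|p|$. Let $\mathcal P_+$ consist of those that are nonnegative on all of $\Re^2$. This cone is invariant under affine changes of variables.

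A finite set $H$ of nonnegative functions on $T$, not necessarily continuous, is *$\epsilon$-generating* if

$$p+\epsilon\in\operatorname{cone}(H)\quad\text{for all }p\in\mathcal P_+\text{ with }|p|_T\le1,$$

as functions on $T$. Let $\nu(\epsilon)$ be the least cardinality of such a set.

The function $\nu$ is bounded on compact subintervals of $(0,\infty)$. Indeed, for $\epsilon$ in such an interval, the polynomials $p+\epsilon$ form a compact subset of the open set of polynomials positive on $T$. We may cover this subset by finitely many simplices inside the open set and take their vertices as $H$.

For $x\in\Re^n$, put

$$p_{x,1}(t)=x(1,t_1,t_2),\qquad p_{x,2}(t)=x(t_1,1,t_2),\qquad p_{x,3}(t)=x(t_1,t_2,1).$$

The mean of $x(y)$ over the unit sphere is linear in $x$ and positive on $\mathcal S\setminus\{0\}$. So a suitable multiple $\Lambda$ of it satisfies

$$\Lambda(x)\ge\max\{2\|x\|,\,|p_{x,1}|_T,\,|p_{x,2}|_T,\,|p_{x,3}|_T\}\quad\text{for }x\in\mathcal S.\tag{3}$$

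The next proposition is one direction of Yannakakis' correspondence between nonnegative factorizations and lifts [17]; see also [4].

**Proposition 1** *For every $\epsilon>0$ there is a lifted polyhedral outer approximation $\mathcal K$ of size $3\nu(\epsilon)$ with $e(\mathcal K)\le C\epsilon$, where $C$ depends only on $m$ and $\Omega$.*

*Proof* Let $H$ be a smallest $\epsilon$-generating set, and let

$$\mathcal K=\{x: p_{x,k}+\epsilon\Lambda(x)\in\operatorname{cone}(H),\ k=1,2,3\}.$$

The three identities between functions define a linear subspace of the space of $x$ and the $3|H|$ coefficients. Hence $\mathcal K$ has the form (2). For $0\ne x\in\mathcal S$, the definition of $H$ applies to $p_{x,k}/\Lambda(x)$ by (3), so $x\in\mathcal K$. For $x\in\mathcal K$ and $y\in D$ we have $x(y)\ge-\epsilon\Lambda(x)$, which bounds the violation. □

### 2.3 A Coloring Lemma

Let

$$Z_\rho=(\rho\mathbb Z\cap[0,1))^2\times\rho^2\mathbb Z.$$

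A triple $(\xi,a,b)\in Z_\rho$ stands for the point $(\xi,b)$ together with the line of slope $a$ through it. We color the triples so that each point is far from the other lines of its color.

The closest earlier result is due to Pohoata [12]. Using number fields, he constructed $\rho^{-3+\eta}$ point–line pairs in the unit square with separation $\rho^2$, matching the bound of [5]. We need a separation that also grows quadratically with the horizontal distance, because the lines will be tangents to curves.

From [10, 12] we take the idea of completing a square and using a positive definite quadratic form to force two vectors to agree. The use of digits without carries goes back to Behrend [2], and an iteration over scales appears in [11]. The additional ingredient here is a set $\Gamma$ of digit positions that is mapped into a translate of itself at each step.

**Lemma 1** *For every $\kappa>0$ there is an integer $M\ge2$ with the following property. For all positive integers $L$ and $l$, and $\rho=M^{-l}$, the set $Z_\rho$ can be colored with at most $C(\kappa,L)\rho^{-1-\kappa}$ colors so that any two distinct triples $(\xi,a,b)$, $(\xi',a',b')$ of the same color satisfy*

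$$|b-b'-a'(\xi-\xi')|\ge L\left[(\rho+|\xi-\xi'|)^2+\rho|a-a'|\right].\tag{4}$$

*Proof* Choose an integer $d\ge3$ with $6/(d+1)\le\kappa$. Put $M=(6d)^{d-1}$, and choose a positive integer $q$ with $M^q\ge5LM^{d^2+2}$. Write $\xi=\sum_k\xi_kM^{-k}$ and $a=\sum_ka_kM^{-k}$ in base $M$. The digits at positions outside $\{1,\dots,l\}$ are zero. Let

$$\Gamma=\{id+j: i\ge0,\ 0\le j\le\min(i,d-1)\}.$$

This set contains all integers that are at least $d(d-1)$. Moreover,

$$\Gamma\subset(d+1+\Gamma)\cup\{0,d,2d,\dots,d^2\}.\tag{5}$$

Indeed, if $j\ge1$, then $id+j-(d+1)=(i-1)d+(j-1)\in\Gamma$. If $j=0$ and $i\ge d+1$, then $id-(d+1)\ge d(d-1)$.

*The coloring.* Call each nonnegative multiple $s$ of $d+1$ a *stage*. For a stage $s$ and $i\ge0$, define

$$\zeta_i=\sum_{j=0}^{\min(i,d-1)}\xi_{q+s+id+j}M^{-j},\qquad \alpha_i=\sum_{j=0}^{\min(i,d-1)}a_{s+id+j}M^{-j}.$$

These numbers lie in $[0,M)\cap M^{-i}\mathbb Z$, and their integer parts are the digits $\xi_{q+s+id}$ and $a_{s+id}$. The numbers

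$$X=M^{-q-s}\sum_{i\ge0}\zeta_iM^{-id},\qquad A=M^{-s}\sum_{i\ge0}\alpha_iM^{-id}$$

are the parts of $\xi$ and $a$ carried by the positions in $q+s+\Gamma$ and $s+\Gamma$, respectively. Put

$$\zeta=(\zeta_0,\dots,\zeta_{d-2}),\qquad\alpha=(\alpha_{d-2},\dots,\alpha_0),\qquad w=\lfloor\alpha\rfloor-\lfloor\zeta\rfloor,$$

with integer parts taken entrywise. Note that $\alpha$ is listed in reverse order. Finally, put

$$\lambda=M^{q+2s+(d-2)d},\qquad Y=\lambda\,[\,b-(a-A)X\,]-\tfrac12\|\zeta\|^2-w^\top\zeta.$$

The color of $(\xi,a,b)$ records the residue of $b/\rho^2$ modulo $L$, and the first $q+d^2$ and last $2q$ of the $l$ digits of both $\xi$ and $a$. For each stage $s\le l$, it also records

(i) the vector $w$, and the vector $\lfloor\zeta\rfloor$ modulo $3d$;

(ii) the digits $\lfloor\zeta_i\rfloor$ and $\lfloor\alpha_i\rfloor$ for $i=d-1,d$;

(iii) the residue of $\lfloor Y\rfloor$ modulo $M^3$.

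The data of one stage take at most $(2M)^{d-1}(3d)^{d-1}M^4M^3=M^{d+7}$ values. At most $l/(d+1)+1$ stages are recorded. So the number of colors is at most $C(\kappa,L)M^{l(d+7)/(d+1)}\le C(\kappa,L)\rho^{-1-\kappa}$.

*One stage.* Take two distinct triples of the same color, and put $\delta=b-b'-a'(\xi-\xi')$. Say that they *agree at stage $s$* if $\xi,\xi'$ have the same digits outside $q+s+\Gamma$, and $a,a'$ have the same digits outside $s+\Gamma$. We claim that if they agree at a stage $s\le l$ and $|\lambda\delta|\le1$, then they agree at stage $s+d+1$.

Agreement gives $\xi-\xi'=X-X'$ and $a-A=a'-A'$. Since $w=w'$, we obtain

$$\lambda\delta=Y-Y'+\tfrac12\|\zeta-\zeta'\|^2+(\zeta'+w)^\top(\zeta-\zeta')-\lambda A'(X-X'),$$

where

$$\lambda A'(X-X')=\sum_{i,j\ge0}(\zeta_i-\zeta_i')\,\alpha_j'\,M^{(d-2-i-j)d}.$$

We split this sum into three parts.

- A term with $i+j\le d-3$ is an integer multiple of $M^3$, because $(d-2-i-j)d-(i+j)\ge3$.
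- The terms with $i+j=d-2$ add up to $\alpha'^\top(\zeta-\zeta')$.
- The remaining terms have total absolute value at most $\sum_{k\ge1}(d-1+k)M^{2-kd}\le\sum_{k\ge1}dkM^{-k}\le1$.

By (iii), $Y-Y'$ is within $1$ of a multiple of $M^3$. Hence $\lambda\delta$ is congruent modulo $M^3$ to a number

$$\beta=\tfrac12\|\zeta-\zeta'\|^2+(\zeta'+w-\alpha')^\top(\zeta-\zeta')+\beta_0,\qquad|\beta_0|\le2.$$

The entries of $\zeta'+w-\alpha'$ are differences of fractional parts, so they lie in $(-1,1)$. In particular,

$$|\beta|\le\tfrac12dM^2+dM+2<M^3-1.$$

As $|\lambda\delta|\le1$, the congruence forces $\beta=\lambda\delta$. Therefore

$$\tfrac12\|\zeta-\zeta'\|^2\le\sqrt d\,\|\zeta-\zeta'\|+3,$$

which gives $\|\zeta-\zeta'\|\le\sqrt d+\sqrt{d+6}\le2d$. Corresponding entries of $\lfloor\zeta\rfloor$ and $\lfloor\zeta'\rfloor$ thus differ by less than $3d$. By (i) they are equal, and then $\lfloor\alpha\rfloor=\lfloor\alpha'\rfloor$ as well. Together with (ii), this shows that

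$$\xi_{q+s+id}=\xi'_{q+s+id},\qquad a_{s+id}=a'_{s+id}\qquad(0\le i\le d).$$

The claim now follows from (5).

*Conclusion.* If $(\xi,a)=(\xi',a')$, then $|\delta|=|b-b'|\ge L\rho^2$, which is (4).

Otherwise some digit differs, and its position is at most $l-2q$. The triples agree at stage $0$, because the first $q+d^2$ digits are recorded. They cannot agree at a stage larger than $l-2q$. Let $s\le l-2q$ be the last stage at which they agree. By the claim,

$$|\delta|>1/\lambda\ge M^{-q-2s-d^2}.$$

On the other hand, $|\xi-\xi'|<M^{1-q-s}$, $|a-a'|<M^{1-s}$ and $\rho\le M^{-2q-s}$. So the bracket in (4) is at most $5M^{2-2q-2s}$. The choice of $q$ gives (4). □

### 2.4 Foldings

We now describe how one generating set can serve many regions at once. The underlying idea of folding a domain onto itself is that of [3]. Our foldings create unwanted terms, which must be absorbed where the polynomial is large.

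A *piece* is a pair $(E,J)$, where $E\subset T$ and $J$ is an invertible affine map of $\Re^2$ with $J(E)\subset T$. A *folding* $\Phi$ is a finite family of pieces. It acts on functions on $T$ by

$$(\Phi h)(t)=\sum_{(E,J)\in\Phi,\ t\in E}h(Jt).$$

This action is linear and preserves nonnegativity. A *scheme* is a pair $(\mathcal F,\theta)$, where $\mathcal F$ is a finite set of foldings and $0<\theta\le\frac12$.

Let $p_0\in\mathcal P_+$ and $W\subset T$. Choose finitely many foldings $\Phi_i\in\mathcal F$, with repetitions allowed, all of whose pieces lie in $W$. Select one piece $(E_i,J_i)$ from each, with the sets $E_i$ pairwise disjoint. Put

$$E=\bigcup_iE_i,\qquad\omega=\sum_i(\Phi_i1-1_{E_i}),$$

where $1_{E_i}$ is the indicator function of $E_i$. Thus $\omega(t)$ counts the other pieces of the $\Phi_i$ that contain $t$. We say that the scheme *resolves $p_0$ on $W$* if, for some such choice and some $\mu\in[0,\theta)$,

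(a) $|p_0\circ J_i^{-1}|_T\le\mu$ for all $i$;

(b) $\omega=0$ on $E$;

(c) $p_0-\mu\omega$ is bounded below by a positive constant on $W\setminus E$.

The empty choice is allowed. Hence every scheme resolves $p_0$ on any set whose closure contains no zero of $p_0$.

**Lemma 2** *Suppose that $(\mathcal F,\theta)$ resolves $p_0$ on $W$. Then there are a neighborhood $U$ of $p_0$ in $\mathcal P$, a number $\epsilon_0>0$ and a finite set $G$ of nonnegative functions on $T$ such that*

$$1_W\,(p+\epsilon)\in\operatorname{cone}\big(G\cup\{\Phi h:\Phi\in\mathcal F,\ h\in H\}\big)$$

*whenever $p\in U\cap\mathcal P_+$, $0<\epsilon\le\epsilon_0$ and $H$ is $(\epsilon/\theta)$-generating.*

*Proof* Define a linear map $\mathcal R$ from $\mathcal P$ to the bounded functions on $T$ by

$$\mathcal Rp=1_W\,p-\sum_i\Phi_i(p\circ J_i^{-1}).\tag{6}$$

The selected piece of $\Phi_i$ contributes exactly $1_{E_i}p$ to the sum. By (b), $\mathcal Rp$ therefore vanishes outside $W\setminus E$, for every $p\in\mathcal P$. On $W\setminus E$, (a) gives $\mathcal Rp_0\ge p_0-\mu\omega$.

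Since $\mathcal P$ is finite-dimensional, $\mathcal R$ is continuous in the supremum norm. So (c) implies that $\mathcal Rp\ge0$ for all $p$ near $p_0$. Take a simplex of such polynomials with $p_0$ in its interior, and let $G$ be the image of its vertex set under $\mathcal R$.

Choose $U$ and $\epsilon_0$ so small that $p+\epsilon$ lies in this simplex and $|p\circ J_i^{-1}|_T\le\theta$ for all $i$. Then $\mathcal R(p+\epsilon)\in\operatorname{cone}(G)$, and

$$(p+\epsilon)\circ J_i^{-1}=\theta\left(\theta^{-1}p\circ J_i^{-1}+\epsilon/\theta\right)\in\operatorname{cone}(H).$$

Applying (6) to $p+\epsilon$ proves the lemma. □

Note that $G$ does not depend on $\epsilon$, and that the functions $\Phi h$ do not depend on $p_0$.

### 2.5 Zeros and Three Types of Schemes

A *chart* is an invertible affine change of coordinates $t\mapsto(u,v)$ with rational coefficients. Let $0\ne p_0\in\mathcal P_+$. A zero $t^0$ of $p_0$ is *regular* if there are

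- a chart, an open neighborhood $O$ of $t^0$, and an open interval $I\subset(0,1)$ containing the $u$-coordinates of all points of $O$,
- a function $\psi\in C^2(I)$ with $0<\psi'<1$ and $|\psi''|\le1$,
- an integer $k\ge2$ and constants $c,C>0$,

such that, for all $(u,v)\in O$ and all zeros $(\bar u,\bar v)\in O$ of $p_0$,

$$c\,|v-\psi(u)|^k\le p_0(u,v)\le C\left(|v-\psi(u)|+|u-\bar u|^2\right)^k.\tag{7}$$

**Lemma 3** *Only finitely many zeros of $p_0$ are not regular. At each of them, either the Hessian of $p_0$ is positive definite or $p_0$ vanishes to order at least four.*

*Proof* To prove regularity it suffices to obtain (7) with some smooth $\psi$. The other requirements are met by shrinking $O$, replacing $v$ with $\tau v+u/2$ for a small rational $\tau>0$, and translating $u$.

Let $w$ be the product of the distinct irreducible factors of $p_0$. Since $w$ is square-free, $w$ and $\nabla w$ have only finitely many common zeros. At any other zero of $p_0$, exactly one irreducible factor vanishes, and its gradient is nonzero. After possibly exchanging the coordinates, the implicit function theorem shows that $p_0$ is locally $(v-\psi(u))^k$ times a continuous nonvanishing function. Nonnegativity forces $k$ to be even, and (7) follows. This proves the first assertion.

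Next, suppose that the Hessian at a zero $t^0=(u^0,v^0)$ has rank one, say with $\partial_v^2p_0(t^0)>0$. Let $\psi$ be the local analytic solution of $\partial_vp_0(u,\psi(u))=0$ with $\psi(u^0)=v^0$. Near $t^0$,

$$p_0(u,v)=\beta(u)+\chi(u,v)(v-\psi(u))^2,$$

where $\chi$ is continuous and positive, and $\beta(u)=p_0(u,\psi(u))$ is analytic and nonnegative. We have $\beta(u^0)=0$ and

$$\beta''(u^0)=\det\nabla^2p_0(t^0)/\partial_v^2p_0(t^0)=0.$$

Hence $\beta(u)=O(|u-u^0|^4)$. Either $\beta$ vanishes identically, or $t^0$ is an isolated zero. In both cases (7) holds with $k=2$.

Finally, if the Hessian vanishes, then the lowest homogeneous part of $p_0$ at $t^0$ is nonnegative and has degree greater than two. Its degree is therefore at least four. □

Fix $\gamma>\frac14$ and $\kappa\in(0,4\gamma-1)$, and let $M$ be given by Lemma 1. Let $\mathcal W$ be the countable algebra of subsets of $T$ generated by half-planes with rational coefficients.

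Fix a chart, a set $V\in\mathcal W$ and an integer $L\ge19$. Each parallelogram $Q$ that meets $V$ gives a piece $(Q\cap V,J_Q)$, where $J_Q$ is an affine map of the closure of $Q$ onto $T$. For $\rho=M^{-l}$, we use the squares

$$Q_{ij}=\{(u,v):|u-i\rho|\le\rho,\ |v-j\rho|\le\rho\},\qquad i,j\in\mathbb Z,$$

and, for $\tau=(\xi,a,b)\in Z_\rho$, the parallelograms

$$Q_\tau=\{(u,v):\xi\le u<\xi+\rho,\ |v-b-a(u-\xi)|\le5\rho^2\}.$$

Define the *cost* of a scheme to be $|\mathcal F|\theta^\gamma$. We form three schemes.

| Type | Pieces | One folding for each | $\theta$ | Cost |
|---|---|---|---|---|
| I | $Q_{ij}$ | pair $(i \bmod L,\ j \bmod L)$ | $L\rho^2$ | $O(\rho^{2\gamma})$ |
| II | $Q_{ij}$ | pair $(i,\ j \bmod L)$ | $L\rho^4$ | $O(\rho^{4\gamma-1})$ |
| III | $Q_\tau$ | color in Lemma 1 | $L\rho^4$ | $O(\rho^{4\gamma-1-\kappa})$ |

Empty foldings are omitted. As $l$ runs over the positive integers for which $\theta\le\frac12$, each type gives a sequence of schemes whose costs tend to zero. We call these the *standard sequences*. There are countably many of them, one for each type, chart, $V$ and $L$.

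**Lemma 4** *Let $t^0\in T$ be a zero of $p_0$ that is not regular, and let $O$ be a neighborhood of $t^0$. There is a standard sequence each of whose sufficiently late members resolves $p_0$ on some $W\in\mathcal W$, where $W\subset O$ and $W$ is a neighborhood of $t^0$ relative to $T$.*

*Proof* Let $k$ be the order of vanishing at $t^0$. By Lemma 3 there are two cases. If $k=2$, the leading form of $p_0$ at $t^0$ is positive definite, and we use type I with any chart. If $k\ge4$, we use type II with a chart in which the leading form is positive on $\{|u|\le3|v|\}\setminus\{0\}$. Such a chart exists because the leading form is positive on an open set of directions.

Let $|\cdot|_\infty$ be the maximum norm of the chart. There are $c,C>0$ such that $p_0(t)\le C|t-t^0|_\infty^k$ near $t^0$, and

$$p_0(t)\ge c|t-t^0|_\infty^k.\tag{8}$$

If $k=2$, (8) holds for all $t$ near $t^0$. If $k\ge4$, it holds for those with $|u-u^0|\le3|v-v^0|$. Let $V\in\mathcal W$ be a relative neighborhood of $t^0$, contained in $O$, on which these statements hold. Choose $L\ge19$ with $L>2^kC$ and $c(L-2)^k\ge2^{k+1}C$.

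For small $\rho$, select a single square $Q_{ij}$ whose center is within $\rho/2$ of $t^0$, together with its folding. Put $W=V$ for type I, and $W=V\cap\{|u-i\rho|\le\rho\}$ for type II. Then $W$ is a relative neighborhood of $t^0$ and contains all pieces of this folding.

Condition (a) holds with $\mu=C(2\rho)^k<\theta$. The squares of one folding are disjoint, so (b) holds and $\omega\le1$.

Let $t\in W\setminus E$. Then $|t-t^0|_\infty\ge\rho/2$. For type II we also have $|v-v^0|\ge\rho/2$ and $|u-u^0|\le3\rho/2$, so (8) applies in both cases. If $\omega(t)=1$, then $|t-t^0|_\infty\ge(L-2)\rho$, and hence $p_0(t)\ge2\mu$. Thus

$$p_0-\mu\omega\ge\tfrac12p_0\ge\tfrac c2(\rho/2)^k\quad\text{on }W\setminus E,$$

which is (c). □

**Lemma 5** *Let $O$ be a neighborhood of a regular zero as in (7), and let $W\in\mathcal W$ have closure $\overline W\subset O$. There is a standard sequence all of whose sufficiently late members resolve $p_0$ on $W$.*

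*Proof* Use type III with the chart of (7), with $V=W$, and with $L\ge19$ such that $L>10^kC$ and $c(L-9)^k\ge4\cdot10^kC$.

Consider each $\xi'\in\rho\mathbb Z$ for which $[\xi',\xi'+\rho]$ contains the $u$-coordinate of a zero of $p_0$ in $\overline W$. For small $\rho$, these intervals lie in $I$. Round $\psi'(\xi')$ down to $a'\in\rho\mathbb Z$, and round $\psi(\xi')$ down to $b'\in\rho^2\mathbb Z$. This gives a triple $\tau'=(\xi',a',b')\in Z_\rho$. By Taylor's theorem,

$$|\psi(u)-b'-a'(u-\xi')|\le(\rho+|u-\xi'|)^2\quad\text{for }u\in I.\tag{9}$$

Hence $Q_{\tau'}$ contains all points with $\xi'\le u<\xi'+\rho$ and $|v-\psi(u)|\le\rho^2$. Moreover, $|v-\psi(u)|\le9\rho^2$ on its closure.

Select the pieces given by those $Q_{\tau'}$ that meet $W$, each with its folding. They are pairwise disjoint. For small $\rho$ the closures of the $Q_{\tau'}$ lie in $O$, so (7) gives (a) with $\mu=C(10\rho^2)^k<\theta$.

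By (7), each zero of $p_0$ in $\overline W$ lies on the graph of $\psi$. It is therefore an interior point of the union of the $Q_{\tau'}$. By compactness, $p_0$ is bounded below by a positive constant on $W\setminus E$.

Now let $t=(u,v)\in W\cap Q_\tau$, where $\tau=(\xi,a,b)$ has the same color as a selected triple $\tau'\ne\tau$. Put $\Delta=\rho+|\xi-\xi'|$. By (9) and the definition of $Q_\tau$, the number $v-\psi(u)$ differs from

$$b-b'-a'(\xi-\xi')+(a-a')(u-\xi)$$

by at most $5\rho^2+4\Delta^2\le9\Delta^2$. So (4) gives

$$|v-\psi(u)|\ge(L-9)\Delta^2.\tag{10}$$

The right side exceeds $9\rho^2$, so $t\notin E$. This proves (b).

Parallelograms of the same color are disjoint. Indeed, a common point of $Q_{(\xi,a,b)}$ and $Q_{(\tilde\xi,\tilde a,\tilde b)}$ gives $\xi=\tilde\xi$ and $|b-\tilde b|\le10\rho^2+\rho|a-\tilde a|$, contrary to (4). Hence each selected triple contributes at most one to $\omega(t)$.

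Suppose that $\omega(t)>0$, and take the largest $\Delta$ among the contributing triples. The value $\xi$ is determined by $t$, and each $\xi'$ carries at most one selected triple. Thus $\omega(t)\le2\Delta/\rho$. By (7) and (10),

$$p_0(t)\ge c(L-9)^k\Delta^{2k}\ge\tfrac c2(L-9)^k\rho^{2k}\omega(t)\ge2\mu\,\omega(t).$$

Therefore $p_0-\mu\omega\ge\frac12p_0$ on $W\setminus E$, which proves (c). □

### 2.6 The Error Bound

**Proposition 2** *For every $\gamma>\frac14$ there is a constant $C$, depending only on $m$ and $\gamma$, such that $\nu(\epsilon)\le C\epsilon^{-\gamma}$ for $0<\epsilon\le1$.*

*Proof* Enumerate the standard sequences by $i=1,2,\dots$. From the $i$th one, keep an infinite subsequence of total cost at most $2^{-i-1}$. All kept schemes together have cost at most $\frac12$. This choice is made before any polynomial is considered.

Let $p_0\in\mathcal P_+$ with $|p_0|_T=1$. We first partition $T$ into finitely many sets, on each of which a kept scheme resolves $p_0$.

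By Lemmas 3 and 4, the non-regular zeros in $T$ have disjoint relative neighborhoods $W_1,\dots,W_s\in\mathcal W$ on which kept schemes resolve $p_0$. Let $T'=T\setminus\bigcup_iW_i$. Every zero in the closure of $T'$ is regular. So we can cover this closure by finitely many open squares with rational vertices, such that the closure of each either contains no zero or lies in a neighborhood $O$ as in (7). Taking successive differences partitions $T'$ into members of $\mathcal W$. On each of them a kept scheme resolves $p_0$, by Lemma 5 or by the empty choice.

Apply Lemma 2 to each set of the partition and add the results. This represents $p+\epsilon$ on all of $T$, for all $p\in\mathcal P_+$ in a neighborhood of $p_0$ and all small $\epsilon$.

Finitely many of these neighborhoods cover the compact set $\{p\in\mathcal P_+:|p|_T=1\}$. Let $(\mathcal F_j,\theta_j)$ be the finitely many *distinct* schemes used for them. Let $G$ be the union of the finite sets from Lemma 2, together with the constant function $1$. For each $\epsilon>0$, fix a smallest $\epsilon$-generating set $H_\epsilon$. Then there is $\epsilon_0\in(0,1]$ such that, for $\epsilon\le\epsilon_0$, the cone generated by

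$$G\cup\bigcup_j\{\Phi h:\Phi\in\mathcal F_j,\ h\in H_{\epsilon/\theta_j}\}$$

contains $p+\epsilon$ for all $p\in\mathcal P_+$ with $|p|_T=1$. It also contains $\tau p+\epsilon=\tau(p+\epsilon)+(1-\tau)\epsilon$ for $0\le\tau\le1$. So this set is $\epsilon$-generating, and

$$\nu(\epsilon)\le|G|+\sum_j|\mathcal F_j|\,\nu(\epsilon/\theta_j)\quad(0<\epsilon\le\epsilon_0),\qquad\sum_j|\mathcal F_j|\theta_j^\gamma\le\tfrac12.\tag{11}$$

Let $\theta_*=\min_j\theta_j$. Choose $C\ge2|G|$ such that $\nu(\epsilon)\le C\epsilon^{-\gamma}$ on $[\epsilon_0,1/\theta_*]$. Suppose that this bound holds on $[\epsilon_1,1/\theta_*]$ for some $\epsilon_1\le\epsilon_0$, and let $\epsilon\in[\epsilon_1/2,\epsilon_1]$. Since $\theta_j\le\frac12$, each $\epsilon/\theta_j$ lies in $[\epsilon_1,1/\theta_*]$. By (11),

$$\nu(\epsilon)\le|G|+\tfrac12C\epsilon^{-\gamma}\le C\epsilon^{-\gamma}.$$

Induction completes the proof. □

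For a lifted polyhedral outer approximation $\mathcal K$, consider the following relaxation of (1):

$$\min\{f(x):g(x)\le0,\ x\in R\cap\mathcal K\}.\tag{12}$$

We can now prove the main result.

**Theorem 1** *Let $\Omega$ be a defining surface with defining function $\phi$, and let $0<\eta<4$. There is a constant $C_\eta$, depending only on $m$, $\Omega$ and $\eta$, such that for every $N\ge1$ some lifted polyhedral outer approximation $\mathcal K_N$ of size $N$ satisfies*

$$e(\mathcal K_N)\le C_\eta N^{-4+\eta}.$$

*The cone $\mathcal K_N$ does not depend on $f$, $g$ or $R$. Under Assumptions A and B, problem (12) with $\mathcal K=\mathcal K_N$ has an optimal solution, and every optimal solution $x_N$ satisfies*

$$-\phi(x_N)\le\epsilon_N:=rC_\eta N^{-4+\eta}$$

*and*

$$0\le f(x^*)-f(x_N)\le\frac{\epsilon_N}{\phi(\hat x)}\,[f(\hat x)-f(x^*)].\tag{13}$$

*Moreover, with $\bar\sigma=\epsilon_N/(\phi(\hat x)+\epsilon_N)$, the point $\tilde x_N=(1-\bar\sigma)x_N+\bar\sigma\hat x$ is feasible for (1), and*

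$$0\le f(\tilde x_N)-f(x^*)\le\bar\sigma\,[f(\hat x)-f(x^*)].\tag{14}$$

*Proof* Let $C$ be given by Proposition 2 for $\gamma=1/(4-\eta)$. For $N\ge3C$, apply Proposition 1 with $\epsilon=(3C/N)^{4-\eta}$. For smaller $N$, take $\mathcal K_N=\Re^n$ and enlarge the constant. This proves the first assertion.

The feasible set of (12) is compact and contains $x^*$. So $x_N$ exists and $f(x_N)\le f(x^*)$. By homogeneity, $-\phi(x_N)\le r\,e(\mathcal K_N)\le\epsilon_N$.

The rest is the convexity argument of [13, Proposition 2]. We have $g(\tilde x_N)\le0$ and

$$\phi(\tilde x_N)\ge-(1-\bar\sigma)\epsilon_N+\bar\sigma\phi(\hat x)=0.$$

Thus $\tilde x_N$ is feasible for (1), and

$$f(x^*)\le f(\tilde x_N)\le(1-\bar\sigma)f(x_N)+\bar\sigma f(\hat x).$$

Rearranging gives (13), and using $f(x_N)\le f(x^*)$ gives (14). □

**Remark** Inequality (13) is equivalent to $0\le f(x^*)-f(x_N)\le\bar\sigma[f(\hat x)-f(x_N)]$. This is the conclusion of [13, Theorem 1], with the mesh term of order $N^{-1/2}$ replaced by $\epsilon_N$. The constant $C_\eta$ comes from a compactness argument, so Theorem 1 gives an asymptotic rate and makes no claim about performance for moderate $N$.

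## 3 Lower Bounds

### 3.1 Approximations Without Auxiliary Variables

A standard covering argument shows that the auxiliary variables in Theorem 1 are necessary.

**Proposition 3** *If $\mathcal K\supset\mathcal S$ is defined by $N\ge1$ homogeneous linear inequalities in $x$ alone, then $e(\mathcal K)\ge c/N$, where $c>0$ depends only on $m$ and $\Omega$.*

*Proof* Take $\Omega$ to be the unit sphere. The evaluations at its points form a compact set, and each takes the value $1$ at the form $\|y\|^m$. Their conic hull is therefore closed, and so it is the dual cone of $\mathcal S$. By Carathéodory's theorem, there is a set $F\subset\Omega$ with $|F|\le nN$ such that $\mathcal K$ contains every form that is nonnegative on $F$.

Put $\tau=1/(2nN)$. For $y\in F$, the set $\{s\in\Omega:(s^\top y)^2>1-\tau\}$ has normalized area $1-\sqrt{1-\tau}\le\tau$. Hence some $s\in\Omega$ lies in none of these sets. The form

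$$x(y)=\left[(1-\tau)\|y\|^2-(s^\top y)^2\right]\|y\|^{m-2}$$

belongs to $\mathcal K$, has norm bounded in terms of $m$, and satisfies $x(s)=-\tau$. □

### 3.2 Approximations With Auxiliary Variables

We combine the factorization argument of [4, 17] with the classical fact that integration over lines gains half a derivative in $L^2$. Estimates of this kind are used for incidence bounds in [5] and for the communication complexity of half-planes in [1]. For completeness we prove the version that we need.

For Borel functions $z,h\ge0$ on $\Re^2$, put

$$F_{z,h}(\tau)=\iiint z(a,b)\,h(u,au+b+\tau)\,du\,da\,db.$$

**Lemma 6** *If $z$ and $h$ are bounded and compactly supported, then*

$$|F_{z,h}(\tau)-F_{z,h}(0)|\le4|\tau|^{1/2}\,\|z\|_{L^2}\|h\|_{L^2}.$$

*Proof* Let $\hat z$ and $\hat h$ be the Fourier transforms in the second variable. By Parseval's identity and Fubini's theorem,

$$F_{z,h}(\tau)=\int e^{2\pi i\lambda\tau}\left(\iint\overline{\hat z(a,\lambda)}\,\hat h(u,\lambda)\,e^{2\pi i\lambda au}\,du\,da\right)d\lambda.$$

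By Plancherel's theorem, the inner integral has absolute value at most $|\lambda|^{-1/2}\|\hat z(\cdot,\lambda)\|_{L^2}\|\hat h(\cdot,\lambda)\|_{L^2}$. Also $|e^{2\pi i\lambda\tau}-1|\le4|\lambda\tau|^{1/2}$. The Cauchy–Schwarz inequality in $\lambda$ gives the result. □

**Theorem 2** *There is $c>0$, depending only on $m$ and $\Omega$, such that every lifted polyhedral outer approximation $\mathcal K$ of size $N\ge1$ satisfies*

$$e(\mathcal K)\ge cN^{-4}.$$

*Moreover, there is $y^0\in\Omega$, depending on $\mathcal K$, with the following property. For $f(x)=x(y^0)$, $g(x)=\|x\|^2-1$ and $R$ the unit ball, Assumptions A and B hold, and the optimal values of (1) and (12) differ by at least $cN^{-4}$.*

*Proof* For the first assertion, take $\Omega=D$. For $(a,b)\in[0,\frac14]^2$, let $x_{ab}\in\mathcal S$ be the form $(y_2-ay_1-by_3)^2y_3^{m-2}$, and put $\Lambda_0=\max_{a,b}\Lambda(x_{ab})$.

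By (3), $\phi$ is negative on the compact set $\{x:\|x\|=1,\ \Lambda(x)\le1\}$. Hence there is $\epsilon_1\in(0,1/(4\Lambda_0)]$ such that $\phi(x)\ge-\epsilon_1\|x\|$ implies $\Lambda(x)\ge\|x\|$. We may assume that $e(\mathcal K)<\epsilon_1$. Take any $\epsilon$ with $e(\mathcal K)<\epsilon\le\epsilon_1$. Then

$$x(y)+\epsilon\Lambda(x)\ge0\quad\text{for all }x\in\mathcal K,\ y\in D.$$

Write $\mathcal K$ as in (2). By Farkas' lemma, for each $t\in[0,1]^2$ there is $h(t)\in\Re_+^N$ such that

$$x(t_1,t_2,1)+\epsilon\Lambda(x)=h(t)^\top z\quad\text{whenever }Ax+Bz=0.$$

For each $(a,b)$ there is $z(a,b)\in\Re^N_+$ with $Ax_{ab}+Bz(a,b)=0$. Choose both vectors with least norm. They are then semialgebraic, hence Borel, functions of their arguments.

Put $\delta=(\epsilon\Lambda_0)^{1/2}\le\frac12$, $z_0(a,b)=\delta^2-\epsilon\Lambda(x_{ab})$ and $h_0=1$. We obtain the nonnegative factorization

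$$(t_2-at_1-b)^2+\delta^2=\sum_{i=0}^Nz_i(a,b)\,h_i(t).\tag{15}$$

Extend $z_i$ and $h_i$ by zero outside $[0,\frac14]^2$ and $[0,1]^2$, respectively. Integrating (15) gives

$$\sum_{i=0}^NF_{z_i,h_i}(\tau)=\frac{\tau^2+\delta^2}{16}\qquad(0\le\tau\le\tfrac12).\tag{16}$$

Fix $i$. For $j,k\in\mathbb Z$, let $z^{(j)}$ equal $z_i$ on the set $\{2^j\le z_i<2^{j+1}\}$ and zero elsewhere, and define $h^{(k)}$ from $h_i$ in the same way. Let $\alpha_j$ and $\beta_k$ be the areas of these level sets. Then $\sum_j\alpha_j\le1$ and $\sum_k\beta_k\le1$.

For $\tau\in\{0,\delta\}$, the integrand of $F_{z_i,h_i}(\tau)$ is at most $2\delta^2$, by (15). So only pairs with $2^{j+k}\le2\delta^2$ contribute to it. Applying Lemma 6 to these pairs gives

$$F_{z_i,h_i}(\delta)-F_{z_i,h_i}(0)\le16\,\delta^{1/2}\sum_{2^{j+k}\le2\delta^2}2^{j+k}(\alpha_j\beta_k)^{1/2}\le64\,\delta^{5/2}.$$

The last step uses $\sum_{j+k=s}(\alpha_j\beta_k)^{1/2}\le1$ for each $s$, which follows from the Cauchy–Schwarz inequality.

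Summing over $i$ and using (16), we get $\delta^2/16\le64(N+1)\delta^{5/2}$. Hence

$$\epsilon\Lambda_0=\delta^2\ge[1024(N+1)]^{-4}.$$

Letting $\epsilon$ decrease to $e(\mathcal K)$ proves the first assertion.

For the second assertion, choose $x^0\in\mathcal K$ with $\|x^0\|\le1$ and $y^0\in\Omega$ such that $x^0(y^0)=-e(\mathcal K)$. A small positive multiple of the form $\|y\|^m$ satisfies Assumption A, and $x^*=0$ satisfies Assumption B. The optimal value of (1) is $0$, while that of (12) is at most $-e(\mathcal K)$. □

By Theorems 1 and 2, for every fixed even $m\ge2$, the least violation of a lifted polyhedral outer approximation of size $N$ is $N^{-4+o(1)}$. Whether the factor $N^{\eta}$ in Theorem 1 can be removed is left open.
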